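# Tensor Factorization with Clustered Factors: An Algorithm and a Low-Degree Lower Bound Meeting at $d^{3/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far cluster structure can lower the signal needed to factorize a noisy tensor. The data are a $d\times d\times d$ tensor of CP rank $K$ plus standard Gaussian noise, with weights of order $w$ and incoherent, well-conditioned factor matrices. Each factor matrix has at most $s$ distinct rows, at mutual distance at least $\delta$, where $4K\le s\le d$ and $\delta\le\sqrt{K/d}$. Given these parameters, a polynomial-time algorithm recovers every factor once $w$ exceeds
$$w_F=\max\{s^{3/4},\ \min(d^{3/4},\sqrt d/\delta)\}$$
by a polylogarithmic factor. We prove a lower bound for low-degree polynomials that matches this up to logarithmic factors throughout the parameter range. The smallest value of $w_F$ is of order $d^{3/5}$, well below the tensor PCA threshold $d^{3/4}$, and it is attained at rank $d^{4/5}$. We also obtain matching bounds, in the same sense, for exact clustering.

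## 1 Introduction

A common way to cluster the modes of a tensor is to fit a CANDECOMP/PARAFAC (CP) decomposition and group the rows of its factor matrices [1, 16]. Methods of this kind are motivated by the hope that the two tasks help each other. The Fused-Orth-ALS analysis [1] allows the rank $K$ to grow with the dimension $d$. Under unit-variance noise, it recovers the factors at signal strength $w\gtrsim d^{3/2}/K$, and also the clusters if they are separated by $K^{1.5}/d$. It requires a good initialization, and its initialization condition can be met only for $K=O(d^{1/4})$. Its rates do not improve when the clusters are few or far apart. We ask how far these guarantees can be improved, and in particular whether clusters can make the factors easier to find.

We answer this for Gaussian noise and incoherent, well-conditioned factors with comparable weights. First, we give an algorithm that needs no initialization and that, for suitable cluster structures, recovers every factor at signal strength $d^{3/5}$ up to logarithms. Second, we prove that low-degree polynomials cannot improve on its signal requirement by more than logarithmic factors, for any rank, number of clusters and separation in our range. This is the main result. Third, we find the corresponding threshold for exact clustering, which can lie polynomially below or above the one for the factors. Low-degree bounds are unconditional statements about a class of estimators. For general polynomial-time algorithms they are evidence of hardness, not proof.

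**Related work.** The threshold $d^{3/4}$ is well known for tensor PCA and tensor SVD [7, 19], and low-degree estimation bounds for a single spike appear in [5, 10]. Han et al. [6] find the same threshold in the tensor block model with a bounded number of clusters.

The closest lower bound is due to Even et al. [3, 4]. For $d$ points in dimension $d^2$, drawn around $K$ independent random centers, they place the clustering threshold at squared distance $\min(K\sqrt d,d)$. This agrees with our quantity $w_0$ below when $\delta^2=K/d$. Their centers are unstructured, so their bound leaves open whether CP structure, or clusters in the other two modes, can be exploited. We show that the threshold persists with both structures present, even when the cluster means of all three factor matrices are known. Our hard instance is an order-three relative of multi-frequency synchronization [8, 11] and of the group models in [9]. We analyze it with the cumulant bound of Schramm and Wein [14] and the classical idea of an ear decomposition.

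The algorithm adapts several known devices: pairwise distance tests [3], averaging within recovered clusters [4], random contraction after a spectral projection [12, 13], and rank-one alternating updates [2]. The resulting decomposition step works up to nearly linear rank. At the same incoherence level, the analyses of orthogonalized ALS [1, 15] stop at rank $d^{1/4}$.

**Notations.** We write $\circ$, $\otimes$, $\odot$ and $*$ for the outer, Kronecker, Khatri–Rao and entrywise products. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and tensors, and $\sigma_j$ is the $j$th singular value. Contractions are written $\mathcal T(\cdot,u_2,u_3)$. We set $L=\log d$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the constant $\kappa$ of Section 4, and all statements about the model are for large $d$.

## 2 Clustering model via tensor decomposition

We observe
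$$\mathcal Y=\mathcal Y^*+\mathcal E,\qquad \mathcal Y^*=\sum_{l=1}^K w_l\,a_l\circ b_l\circ c_l\in\mathbb R^{d\times d\times d},$$
where $\mathcal E$ has independent $N(0,1)$ entries. The unit vectors $a_l,b_l,c_l$ are the columns of $A,B,C$, and $W=\mathrm{diag}(w_l)$. As in [1], two indices of a mode lie in the same cluster when the corresponding rows of the factor matrix are equal. Cluster sizes are arbitrary. We write $w$ for a lower bound on the weights, $s$ for an upper bound on the number of clusters, and $\delta$ for a lower bound on the distance between distinct rows.

There are two tasks. *Exact clustering* asks for all three partitions. *Factor recovery* asks for estimates with loss $\ell\le1/10$. Here $\ell$ is the largest Euclidean error among the $3K$ columns, minimized over the signs of the columns and a common relabeling of the components.

To state lower bounds, we measure how well a matrix-valued statistic $f$ estimates a random matrix $X$ by
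$$\mathrm{corr}(f)=\frac{\mathbb E\langle f(\mathcal Y),X\rangle}{\sqrt{\mathbb E\|f(\mathcal Y)\|_F^2\;\mathbb E\|X\|_F^2}}.$$
A *test problem* for a task on a parameter class consists of a prior and a target $X$ with two properties:

1. The prior lies in the class with probability $1-o(1)$.
2. Any procedure that solves the task with probability at least $1/2$ throughout the class gives, after polynomial-time post-processing, a statistic with $\mathrm{corr}\ge1/3$.

Our targets are linear functions of $AA^\top$, so they are unaffected by the signs and order of the components. A statistic has *degree $D$* if its entries are polynomials of degree at most $D$ in $\mathcal Y$.

## 3 Implementation: cluster, compress and decompose

### 3.1 Algorithm

The distance between two slices collects signal from all $K$ components. Well-separated clusters can therefore be found before any factor is known. Averaging within them reduces the dimension from $d$ to $s$ without losing signal.

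We first split the data. Let $O$ be a $9\times9$ orthogonal matrix whose first column has all entries $1/3$, and draw independent standard Gaussian tensors $\mathcal Z_2,\dots,\mathcal Z_9$. The *copies*
$$\mathcal Y^{j}=\mathcal Y/3+\sum_{i\ge2}O_{ji}\mathcal Z_i,\qquad j=1,\dots,9,$$
are independent. Each equals $\mathcal Y^*/3$ plus standard Gaussian noise. Put $\bar w=w/3$.

The *pair test* takes two copies $y_i',y_i''$ of each slice along a mode. It links $i$ and $j$ when $\langle y_i'-y_j',y_i''-y_j''\rangle<\bar w^2\delta^2/2$, and returns the connected components.

Two copies with mode-1 slices $T_i',T_i''$ also define a linear map on matrices and its adjoint:
$$\Phi(G)=\sum_iT_i'GT_i''^\top,\qquad \Phi^*(M)=\sum_iT_i'^\top MT_i''.$$

**Algorithm 1**

1. *Cluster and compress.* If $\delta\ge d^{-1/4}$, apply the pair test to copies 1 and 2 in each mode, and stop if there are more than $s$ clusters. Complete the normalized cluster indicators of each mode to $n=s$ orthonormal vectors, and project copies 3–9 onto these coordinates. If $\delta<d^{-1/4}$, set $n=d$ and do not compress.
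2. *Find a subspace.* Form $\Phi_1,\Phi_2,\Phi_3$ from copies $(3,4),(5,6),(7,8)$. Let $\hat V$ be the leading $K$-dimensional right singular subspace of $\Phi_1$.
3. *Sample.* Repeat $\lceil d^{\Lambda^2+1}\rceil$ times: draw a standard Gaussian $G\in\hat V$ and compute $M=\bar w^{-4}\Phi_3^*(\Phi_2(G))$. If $\sigma_1(M)\ge1$ and $\sigma_2(M)\le\tau\sigma_1(M)$, accept the leading left singular vector $u_3$ of $M$.
4. *Refine.* Let $\mathcal T$ be copy 9. For each accepted $u_3$, let $u_1,u_2$ be the leading singular vectors of $\mathcal T(\cdot,\cdot,u_3)$. Then, $\lceil2L\rceil$ times, replace $(u_1,u_2,u_3)$ by the normalizations of $\mathcal T(\cdot,u_2,u_3)$, $\mathcal T(u_1,\cdot,u_3)$ and $\mathcal T(u_1,u_2,\cdot)$.
5. *Output factors.* Keep a maximal set of triples whose third vectors have pairwise inner products at most $1/2$ in absolute value. Map them back to $\mathbb R^d$.
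6. *Cluster, if not yet done.* If $\delta<d^{-1/4}$, project the mode-1 slices of copies 1 and 2 onto $\mathrm{span}\{\hat b_l\hat c_l^\top\}$ and apply the pair test. Treat the other modes likewise.

### 3.2 Tuning parameters

The algorithm is given $K,s,\delta,w$ and $\kappa$. We take $\tau>0$ to be a sufficiently small constant depending on $\kappa$, and $\Lambda=4\kappa^8/\tau$. The running time is polynomial in $d$, with a large exponent depending on $\kappa$. The algorithm serves to locate the threshold and is not intended for practical use.

## 4 Thresholds for factor and cluster recovery

Fix $\kappa\ge2$, and let $\rho=L^a/\sqrt d$ for a fixed $a\ge1$. The parameters may vary with $d$, subject to
$$K\rho^2\to0,\qquad 4K\le s\le d,\qquad 0<\delta\le\sqrt{K/d}.\tag{1}$$
The class $\mathcal P$ consists of the decompositions that satisfy the following assumptions.

**A1:** Distinct columns of each factor matrix have inner product at most $\rho$ in absolute value.

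**A2:** The weights lie in $[w,\kappa w]$, and the singular values of $A,B,C$ lie in $[1/\kappa,\kappa]$.

**A3:** Each factor matrix has at most $s$ distinct rows, and distinct rows are at distance at least $\delta$.

A1 with $K\rho^2\to0$ is the incoherence condition of [1]. The singular value condition in A2 follows from A1 when $K=O(d^{1/4})$. It forces $s\ge K$, so the restriction $s\ge4K$ costs only a constant. The restriction on $\delta$ is also mild. Since $\sum_{i,j}\|A_{i:}-A_{j:}\|^2\le2dK$, we have $\delta\le2\sqrt{K/d}$ unless one cluster contains more than half of the indices.

Define
$$w_0=\min\{d^{3/4},\sqrt d/\delta\},\qquad w_F=\max\{w_0,s^{3/4}\},\qquad w_C=\max\{w_0,K^{1/4}/\delta\}.$$
We begin with the recovery guarantee. All proofs are in the supplementary material.

**Theorem 1** *Assume (1) and $w\ge L^4w_F$. Uniformly over $\mathcal P$, with probability $1-o(1)$, Algorithm 1 returns $K$ triples with*
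$$\ell\lesssim\sqrt K\rho^2+\frac{\sqrt{n+L}}{w}=o(1),$$
*where $n=s$ if $\delta\ge d^{-1/4}$ and $n=d$ otherwise.*

Under Gaussian noise, the corresponding bound in [1] is $K\rho^2+\sqrt d/w$, from a good initialization. The next theorem limits any further reduction of the signal.

**Theorem 2** *Assume (1). For every $w>0$, factor recovery on $\mathcal P$ has a test problem in which every statistic of degree $D\ge1$ satisfies*
$$\mathrm{corr}(f)\lesssim D^4(w/w_F)^2.$$

Thus degree $L^2$ fails when $w\le w_F/L^5$, and degree $d^{\varepsilon/3}$ fails when $w\le w_Fd^{-\varepsilon}$. We can now optimize over the cluster structure.

**Corollary 1** *Under (1), $d^{3/5}\le w_F\le d^{3/4}$. We have $w_F=d^{3/4}$ whenever $K\le\sqrt d$. We have $w_F\asymp d^{3/5}$ when $K\asymp s\asymp d^{4/5}$ and $\delta\asymp d^{-1/10}$.*

The minimum reflects two opposing effects of the rank. More components allow the slices to lie further apart, which makes the clusters easier to find. They also require more clusters, which limits the compression. We turn next to the partitions.

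**Theorem 3** *Assume (1).*

*(a) If $w\ge L^4w_C$, Algorithm 1 recovers all three partitions with probability $1-o(1)$, uniformly over $\mathcal P$.*

*(b) For every $w>0$, exact clustering on $\mathcal P$ has a test problem in which every statistic of degree $D\ge1$ satisfies $\mathrm{corr}(f)\lesssim D^4(w/w_0)^2$.*

*(c) If $w\le K^{1/4}/(2\delta)$, every procedure, whatever its running time, fails at exact clustering with probability at least $0.4$ somewhere in $\mathcal P$.*

Part (c) uses a cluster with a single member. At the separation $\delta=K^{1.5}/d$ of [1], with $K\le\sqrt d$, we get $w_C=\max\{d^{3/4},d/K^{5/4}\}$ in place of $d^{3/2}/K$.

Table 1 treats the largest separation. In its last row, exact clustering is possible in polynomial time well below the low-degree threshold for factor recovery.

Table 1: Orders of the thresholds when $s=4K$ and $\delta=\sqrt{K/d}$.

| Rank | Factor recovery $w_F$ | Exact clustering $w_C$ |
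|---|---|---|
| $K\le d^{1/2}$ | $d^{3/4}$ | $d^{3/4}$ |
| $d^{1/2}\le K\le d^{4/5}$ | $d/\sqrt K$ | $d/\sqrt K$ |
| $K\ge d^{4/5}$ | $K^{3/4}$ | $d/\sqrt K$ |

## 5 Hard instances

### 5.1 The character model

Let $Q=2^q$ with $2\le Q\le n$, and put $k=Q-1$. Give each of the $n$ indices $v$ in each mode an independent uniform label $z_v\in\mathbb F_2^q$. Index the components by the nonzero $l\in\mathbb F_2^q$, and set
$$(A_0)_{vl}=n^{-1/2}(-1)^{l\cdot z_v}.$$
Define $B_0$ and $C_0$ in the same way, and let every weight equal $w$. The cluster means are thus known, and only the labels are hidden. The signal at an index triple $e$ is
$$\mathcal Y^*_e=\theta\Big(Q\,\mathbf 1\Big\{\sum_{v\in e}z_v=0\Big\}-1\Big),\qquad\theta=wn^{-3/2}.$$
The target $X$ is $A_0A_0^\top$ with its diagonal set to zero. Its other entries are $(Q\mathbf 1\{z_u=z_v\}-1)/n$.

**Proposition 1** *In the character model with standard Gaussian noise, every statistic of degree $D\ge1$ satisfies*
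$$\mathrm{corr}(f)\le26D^4\beta,\qquad\beta=w^2\max\{n^{-3/2},Q/n^2\}.$$

### 5.2 Two embeddings

To place this model in $\mathcal P$, we choose fixed matrices $U\in\mathbb R^{d\times n}$ and $A_1\in\mathbb R^{d\times(K-k)}$ such that $[U,A_1]$ has orthonormal columns. We then set
$$A=[UA_0,A_1],\qquad B=[UB_0,A_1],\qquad C=[UC_0,A_1],\tag{2}$$
with all weights equal to $w$.

*Prior I* gives the threshold $w_0$. Take $n=\lfloor d/3\rfloor$, and let $k$ be the largest number of the form $2^q-1$ not exceeding $\max(1,d\delta^2)$. The columns of $U$ and $A_1$ are distinct coordinate vectors.

*Prior II* gives the threshold $s^{3/4}$, and is needed only when $s^{3/4}>w_0$. Take $k=1$, and let $n$ be the largest power of two with $2n+1\le s$. Let $H$ consist of $K-1$ columns of the $n\times n$ Sylvester–Hadamard matrix, chosen so that distinct rows of $H$ have inner product at most $(K-1)/4$ in absolute value. Set
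$$U=\frac1{\sqrt2}\begin{pmatrix}I_n\\I_n\\0\end{pmatrix},\qquad A_1=\frac1{\sqrt{2n}}\begin{pmatrix}H\\-H\\0\end{pmatrix}.$$
Here the known components separate the clusters, and the remaining component is an instance of tensor PCA in dimension $n\asymp s$.

## 6 Conclusions

Under (1) and A1–A3, cluster structure can lower the signal needed for polynomial-time factorization from $d^{3/4}$ to $d^{3/5}$, up to logarithms. Our low-degree bound matches the algorithm over the whole parameter range, and places any polynomial gain at ranks above $\sqrt d$. We have not shown that Fused-Orth-ALS itself reaches these thresholds. Finding a practical method that does, and adapting to unknown parameters, remain open.

# Supplementary material

## A Proof of Proposition 1

By Cauchy–Schwarz, it suffices to prove the bound for one off-diagonal entry of $X$. Fix distinct mode-1 indices $u,v$, called the *roots*, and let $x=Q\mathbf 1\{z_u=z_v\}-1$. Then $\mathbb Ex=0$ and $\mathbb Ex^2=k\ge1$.

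We use the following bound [14, Theorem 2.2 and Section 2.5]. If $\mathcal Y$ is a random signal $\mathcal Y^*$ plus independent standard Gaussian noise, every scalar polynomial $f$ of degree at most $D$ satisfies
$$\frac{(\mathbb E[f(\mathcal Y)x])^2}{\mathbb Ef(\mathcal Y)^2}\le\sum_{m=0}^D\frac1{m!}\sum_{e_1,\dots,e_m}\mathrm{cum}(x,\mathcal Y^*_{e_1},\dots,\mathcal Y^*_{e_m})^2.\tag{3}$$
Here cum is the joint cumulant, and the inner sum is over ordered tuples of index triples, with repetition. The cited theorem takes $x$ to be a function of the signal. Replacing $x$ by $\mathbb E[x\mid\mathcal Y^*]$ changes neither side, so it applies. The term $m=0$ vanishes.

**Step 1: size of a cumulant.** Fix $e_1,\dots,e_m$ with $m\ge1$, and put $e_0=\{u,v\}$. Regard $e_0,\dots,e_m$ as the edges of a hypergraph whose vertices are the indices they cover.

Call $J\subseteq\{0,\dots,m\}$ *even* if the edges indexed by $J$ cover every vertex an even number of times. The even subsets of any $J$ form a vector space over $\mathbb F_2$. Write $\nu(J)$ for its dimension, and $\nu=\nu(\{0,\dots,m\})$.

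Let $\phi_i=Q\mathbf 1\{\sum_{t\in e_i}z_t=0\}$. The equations indexed by $J$ have rank $|J|-\nu(J)$, so
$$\mathbb E\prod_{i\in J}\phi_i=Q^{\nu(J)}.$$
Cumulants of order at least two are unchanged by adding constants. The cumulant in (3) therefore equals
$$\theta^m\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}Q^{\nu(J)},$$
where $\pi$ runs over the partitions of $\{0,\dots,m\}$.

The blocks of $\pi$ are disjoint, so $\sum_{J\in\pi}\nu(J)\le\nu$. Also $\sum_\pi(|\pi|-1)!\le(m+1)^m$, because a partition with an ordering of the blocks not containing $0$ is encoded by a map $\{1,\dots,m\}\to\{0,\dots,m\}$. Hence
$$|\mathrm{cum}|\le(m+1)^m\theta^mQ^\nu.\tag{4}$$

A joint cumulant vanishes if its arguments split into two independent nonempty families. This happens if the hypergraph is disconnected. It also happens if some $i$ lies in no even set. In that case the incidence vector of $e_i$ is outside the span of the others, so $\phi_i$ is independent of them. We may therefore assume that the hypergraph is connected and that every $i$ lies in an even set.

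**Step 2: ear decomposition.** We partition the edges into $\nu$ groups, called ears. If the $j$th ear contains $m_j$ triples and introduces $p_j$ new non-root vertices, we will have
$$p_j\le3m_j/2-1.\tag{5}$$

Let $J_1$ be a minimal even set containing $0$. It has no nonempty proper even subset, since either that subset or its complement in $J_1$ would contradict minimality. Thus $\nu(J_1)=1$. Each root lies in a triple of $J_1$, so $m_1\ge2$ and at least two of the $3m_1$ incidences are at roots. Every other covered vertex uses at least two incidences. This gives (5) for $j=1$.

Suppose $J_j$ has been built and is not the whole index set. Call the vertices it covers *old*. By connectivity, some edge $e_i$ with $i\notin J_j$ meets an old vertex. Among even sets $T\ni i$, choose one for which $N=T\setminus J_j$ is minimal. The next ear is $N$, and $J_{j+1}=J_j\cup N$.

Every even $T'\subseteq J_{j+1}$ meets $N$ in $\emptyset$ or in $N$. Otherwise one of $T'$ and $T'\triangle T$ would contain $i$ and contradict minimality. It follows that $\nu(J_{j+1})=\nu(J_j)+1$, so the process ends after exactly $\nu$ ears.

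Each new vertex has positive even degree in $N$. Every triple has one vertex in each mode. Hence, in each of the three modes, the number of incidences between $N$ and old vertices has the parity of $|N|$. These three numbers are not all zero, so their sum is at least two. At most $3|N|-2$ incidences remain for the new vertices, which proves (5).

**Step 3: cost of an ear.** Note that $\beta=\max\{\theta^2n^{3/2},\theta^2nQ\}$. If $m_j\ge2$, then (5) gives
$$\theta^{2m_j}Q^2n^{p_j}\le(\theta^2n^{3/2})^{m_j-2}(\theta^2nQ)^2\le\beta^{m_j}.$$
If $m_j=1$, then $p_j=0$, and $\theta^2Q^2\le\beta$ because $Q\le n$. Let $p$ be the total number of non-root vertices. Multiplying over the ears gives
$$\theta^{2m}Q^{2\nu}n^p\le\beta^m.\tag{6}$$

**Step 4: summation.** Rename the non-root vertices of each mode in order of first appearance. This assigns to each tuple one of at most $(m+2)^mm^{2m}$ patterns. A pattern with $p$ non-root vertices arises from at most $n^p$ tuples. Only $m\ge2$ contributes, since $m_1\ge2$. By (4), (6) and $m!\ge(m/e)^m$, the right side of (3) is at most
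$$\sum_{m=2}^D\frac{(m+1)^{2m}(m+2)^mm^{2m}}{m!}\beta^m\le\sum_{m=2}^D(13D^4\beta)^m.$$
If $26D^4\beta\le1$, this is at most $2(13D^4\beta)^2$, and the proposition follows. Otherwise the claimed bound exceeds one and is trivial. ∎

## B Proofs of the lower bounds

### B.1 Theorem 2 and Theorem 3(b)

**The embeddings preserve the bound.** Under (2), $\mathcal Y$ is an affine function of an observation from the character model and of additional independent Gaussian noise. Averaging a statistic over the additional noise preserves $\mathbb E\langle f,X\rangle$ and increases neither its degree nor its second moment. Proposition 1 therefore applies to both priors.

**Prior I.** Put $t=\max(1,d\delta^2)\le K$. Then $t/3\le k\le t$ and $Q\le2t$. By (1), $n/Q\gg L^2$.

The inner product of two distinct columns of $A_0$ is an average of $n$ independent signs. Hoeffding's inequality and a union bound give A1 with probability $1-o(1)$.

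For A2, let $h_z=((-1)^{l\cdot z})_{l\ne0}$, and let $n_z$ be the number of mode-1 indices with label $z$. Then
$$A_0^\top A_0=\sum_z\frac{n_z}nh_zh_z^\top,\qquad\sum_zh_zh_z^\top=QI.$$
By Chernoff's bound, all $n_z$ lie in $[n/(2Q),2n/Q]$ with probability $1-o(1)$. The same holds in the other modes, which gives A2.

There are at most $Q+(K-k)+1=K+2\le s$ distinct rows. Distinct rows of $A_0$ have squared distance $2Q/n$, and their squared distance from the zero row is $k/n\ge\delta^2$. Each nonzero row coming from $A_1$ is at distance at least one from all other rows. This gives A3.

Finally,
$$\beta\lesssim w^2\max\{d^{-3/2},\delta^2/d\}=(w/w_0)^2.$$

**Prior II.** Suppose $s^{3/4}>w_0$. Since $s\le d$, this forces $\delta>d^{-1/4}$ and hence $K>\sqrt d$. The choice of $n$ gives $n\ge s/4\ge K$.

Choose the columns of $H$ uniformly without replacement. By Hoeffding's inequality, the required bound on inner products of rows fails with probability at most $2n^2e^{-(K-1)/32}=o(1)$. So $H$ exists.

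The factor matrices have orthonormal columns, so A1 and A2 hold. They have at most $2n+1\le s$ distinct rows. Nonzero rows have squared norm $K/(2n)$, and squared mutual distance at least $\frac32(K-1)/(2n)$. Both are at least $K/d\ge\delta^2$, so A3 holds. Finally, $\beta\lesssim w^2/s^{3/2}$.

**Post-processing.** It remains to check the second property of a test problem. We have $\mathbb E\|X\|_F^2\le k$, and the diagonal entries of $A_0A_0^\top$ equal $k/n=o(1)$. Every orthogonal projector $P$ of rank at most $2k$ therefore satisfies
$$\langle P,X\rangle\ge\|PA_0\|_F^2-o(k).\tag{7}$$

Given estimated factors, take the $k$ longest of the vectors $U^\top\hat a_l$, and let $P$ project onto their span. If $\ell\le1/10$, these vectors are within $1/10$ of the columns of $A_0$, up to sign. Then $\|PA_0\|_F^2\ge0.99k$. This event has probability at least $1/2-o(1)$, and $\|P\|_F^2\le k$ always. By (7), $\mathrm{corr}(P)\ge0.495-o(1)$. Using Prior I when $w_F=w_0$, and Prior II otherwise, proves Theorem 2.

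Given an estimated partition under Prior I, restrict it to the $n$ labeled indices of mode 1. If it has at most $Q$ parts, let $P$ project onto the vectors constant on each part. Otherwise let $P=0$. Then $\|P\|_F^2\le Q\le2k$, and exact clustering gives $PA_0=A_0$. By (7), $\mathrm{corr}(P)\ge1/(2\sqrt2)-o(1)>1/3$. This proves Theorem 3(b). ∎

### B.2 Theorem 3(c)

In this proof $e_i$ denotes a coordinate vector. Under the null hypothesis, let $a_l=b_l=c_l=e_{l+2}$ and $w_l=w$. Under the alternative, change only the first mode and the weights, so that
$$w_la_l=w(e_{l+2}+t\varepsilon_le_1),\qquad t^2=2\delta^2/K\le2/d,$$
where the $\varepsilon_l$ are independent uniform signs.

The null lies in $\mathcal P$. Under the alternative, $A^\top A=(I+t^2\varepsilon\varepsilon^\top)/(1+t^2)$ with $Kt^2=o(1)$, which gives A1 and A2. The first row of $A$ has squared norm $2\delta^2/(1+t^2)\ge\delta^2$. All other distances between distinct rows are at least $1-o(1)$, and there are at most $K+2$ distinct rows. So A3 holds too.

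Indices 1 and 2 share a cluster under the null and not under the alternative. The two laws of $\mathcal Y$ differ only in $K$ independent entries, and
$$1+\chi^2=\cosh(w^2t^2)^K\le\exp(2w^4\delta^4/K)\le e^{1/8}.$$
Their total variation distance is at most $\frac12\sqrt{\chi^2}<0.2$. Any procedure therefore errs with probability at least $0.4$ under one of the two hypotheses. ∎

### B.3 Corollary 1

The upper bound holds because $s\le d$. If $K\le\sqrt d$, then $\sqrt d/\delta\ge d/\sqrt K\ge d^{3/4}$, so $w_F=d^{3/4}$. In general, either $w_0=d^{3/4}$ or
$$w_F\ge\max\{d/\sqrt K,K^{3/4}\}\ge(d/\sqrt K)^{3/5}(K^{3/4})^{2/5}=d^{3/5}.$$
The last claim follows by substitution. ∎

## C Proofs of the upper bounds

We work with the copies, and now write $w$ and $w_l$ for $w/3$ and $w_l/3$. An event is *overwhelming* if it fails with probability at most $d^{O(1)}e^{-L^2/2}$. The intersection of polynomially many such events is again overwhelming.

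We use the matrix Gaussian series inequality [18]. For fixed $d_1\times d_2$ matrices $M_j$ and independent standard Gaussians $g_j$,
$$\Big\|\sum_jg_jM_j\Big\|\le L\max\Big\{\Big\|\sum_jM_jM_j^\top\Big\|,\Big\|\sum_jM_j^\top M_j\Big\|\Big\}^{1/2}\tag{8}$$
with probability at least $1-(d_1+d_2)e^{-L^2/2}$. For a standard Gaussian matrix $Z$ and fixed $P,R$, this reads
$$\|PZR\|\le L\max\{\|P\|\|R\|_F,\ \|P\|_F\|R\|\}.\tag{9}$$

By A1, the Khatri–Rao product of any two factor matrices, equal or different, has Gram matrix within $K\rho^2=o(1)$ of $I$ in spectral norm. We call such a matrix *nearly orthonormal*.

### C.1 Clustering and compression

**Lemma 1** *Suppose the pair test is applied to $d$ vectors in $\mathbb R^p$, $p\le d^2$, each observed twice with independent standard Gaussian noise. Suppose distinct means are at distance at least $(1-o(1))w\delta$, and $w\delta\gtrsim L^4p^{1/4}$. Then the test returns the partition by means with overwhelming probability.*

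*Proof.* For two means at distance $\Delta$, (9) shows that the test statistic is $\Delta^2+O(L\Delta+L^2\sqrt p)$. This is $o(w^2\delta^2)$ if $\Delta=0$, and $(1+o(1))\Delta^2$ otherwise. ∎

The vectorized mean of the $i$th mode-1 slice is $(B\odot C)WA_{i:}^\top$. Distinct means are therefore at distance at least $(1-o(1))w\delta$, and likewise in the other modes.

If $\delta\ge d^{-1/4}$, then $w_0=\sqrt d/\delta$, and Lemma 1 applies with $p=d^2$. This proves Theorem 3(a) in that case. When the partitions are correct, the factors lie in the spans of the cluster indicators. Compression then preserves their Gram matrices, and leaves independent standard Gaussian noise in copies 3–9.

In both cases of Theorem 1, we are left with tensors of side $n$ that satisfy A1 and A2, where $K\le n\le d$ and
$$\eta:=n^{3/4}/w\lesssim L^{-4}.$$

### C.2 The maps $\Phi$

The signal slices are $S_i=BW\mathrm{diag}(A_{i:})C^\top$. Define
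$$\Phi_0(G)=\sum_iS_iGS_i^\top=BW\big[(A^\top A)*(C^\top GC)\big]WB^\top,$$
$$\Psi(G)=\sum_lw_l^2(c_l^\top Gc_l)\,b_lb_l^\top.$$
The entries of $A^\top A-I$ are at most $\rho$ in absolute value, so
$$\|\Phi_0(G)-\Psi(G)\|_F\lesssim w^2\rho\|G\|_F.\tag{10}$$

**Lemma 2** *Let $\Phi$ be formed from two independent copies. Fix a matrix $G$ and a unit vector $u$, and put $r(G)=L^2(\sqrt n\|G\|_F+w\|G\|)$. With overwhelming probability:*

*(i) $\|\Phi-\Phi_0\|\lesssim L^2(n^{3/2}+w\sqrt n)=o(w^2)$, as an operator on matrices with the Frobenius norm;*

*(ii) $\|\Phi(G)-\Phi_0(G)\|\lesssim\sqrt n\,r(G)$;*

*(iii) $|u^\top(\Phi(G)-\Phi_0(G))u|\lesssim r(G)$.*

*These bounds and (10) also hold for the adjoint maps.*

*Proof.* Let $E_i',E_i''$ be the noise slices. Then
$$\Phi(G)-\Phi_0(G)=\sum_iE_i'GS_i^\top+\sum_iE_i'GE_i''^\top+\sum_iS_iGE_i''^\top.$$
After transposing the last term and replacing $G$ by $G^\top$ there, each term has the form $\sum_iE_iGN_i^\top$. Here the $E_i$ are Gaussian, and the $N_i$ are either signal slices or independent noise slices. We condition on the $N_i$.

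The norms of $\sum_iN_iN_i^\top$ and $\sum_iN_i^\top N_i$ are $O(w^2)$ for signal slices, by the formula for $\Phi_0(I)$ and its analogue. They are at most $L^2n^2$ for noise slices, by (9). Applying (8) to $\sum_iE_i\otimes N_i$ bounds its norm by $O(L\sqrt n(w+Ln))$. This proves (i).

Next write $\sum_iE_iGN_i^\top=ZR$. Here $Z=[E_1\cdots E_n]$ and $R=(I_n\otimes G)N$, where the $n^2\times n$ matrix $N$ stacks the $N_i^\top$. For signal slices, $\|R\|\lesssim w\|G\|$. For noise slices, (9) gives $\|R\|\le L\sqrt n\|G\|_F$. Since $R$ has $n$ columns, (9) also gives
$$\|ZR\|\le L\sqrt n\|R\|,\qquad|u^\top ZRu|\le L\|R\|.$$
This proves (ii) and (iii). Taking adjoints exchanges modes 2 and 3. ∎

### C.3 Proof of Theorem 1

**The sampled matrix.** As a matrix, $\Psi=(B\odot B)W^2(C\odot C)^\top$, and both outer factors are nearly orthonormal. By (10) and Lemma 2(i), $\|\Phi_1-\Psi\|=o(w^2)$. Wedin's theorem shows that the projector onto $\hat V$ is within $o(1)$ of the projector onto $\mathrm{span}\{c_lc_l^\top\}$.

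Given $\hat V$, the numbers $\xi_l=c_l^\top Gc_l$ are therefore jointly Gaussian, with covariance within $o(1)$ of $I$ in spectral norm. With overwhelming probability,
$$\|\xi\|_\infty\le L,\qquad\|G\|_F\le\sqrt K+L\le2L\sqrt n.$$
In particular $\rho\|G\|_F=o(1)$.

**The first application.** Put $\omega_l=(w_l/w)^2\in[1,\kappa^2]$ and $M_1=w^{-2}\Phi_2(G)$. The matrix $G$ is independent of $\Phi_2$, and
$$r(G)/w^2\lesssim L^3\sqrt n/w=L^3\eta\,n^{-1/4}=o(n^{-1/4}).$$
By (10) and Lemma 2,
$$M_1=B\,\mathrm{diag}(\omega_l\xi_l)B^\top+R_1,\qquad\|R_1\|=o(n^{1/4}),\qquad\max_l|b_l^\top R_1b_l|=o(1).$$
Consequently $\|M_1\|\lesssim Ln^{1/4}$, and
$$b_l^\top M_1b_l=\omega_l\xi_l+O(K\rho^2\|\xi\|_\infty)+o(1).$$
Lemma 2(i) and (10) also give $\|M_1\|_F\lesssim\|G\|_F$.

**The second application.** The matrix $M_1$ is independent of $\Phi_3$, and
$$\sqrt n\,r(M_1)/w^2\lesssim L^3(\eta^2+\eta)=o(1).$$
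Applying the adjoint forms of (10) and Lemma 2(ii) to $M=w^{-2}\Phi_3^*(M_1)$ gives
$$\|M-C\,\mathrm{diag}(\zeta)C^\top\|=o(1),\qquad\zeta_l=\omega_l^2\xi_l+o(1+\|\xi\|_\infty).\tag{11}$$
With overwhelming probability this holds in all trials at once.

**Every accepted vector is near a factor.** The $j$th singular value of $C\,\mathrm{diag}(\zeta)C^\top$ is within a factor $\kappa^2$ of the $j$th largest $|\zeta_l|$. Let $l$ maximize $|\zeta_l|$. In an accepted trial, (11) gives
$$\|M-\zeta_lc_lc_l^\top\|\le\kappa^4\sigma_2(M)+o(1)\le2\kappa^4\tau\|M\|.$$
For unit vectors $u,v$, the inequality $\|M-tuv^\top\|\le\epsilon\|M\|$ implies that the leading singular vectors of $M$ are within $\sqrt2\epsilon$ of $\pm u$ and $\pm v$. Hence $u_3$ is within $O(\tau)$ of $\pm c_l$.

**Every factor is found.** Fix $l$, and consider the event
$$\Lambda\sqrt L\le\xi_l\le2\Lambda\sqrt L,\qquad|\xi_j|\le3\sqrt L\quad\text{for all }j\ne l.$$
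The first condition has probability $d^{-\Lambda^2/2+o(1)}$. Given such a $\xi_l$, the other coordinates have mean $o(\sqrt L)$ and variance at most one. The second condition then has probability $1-o(1)$. So the event has probability at least $d^{-\Lambda^2}$.

On this event, (11) gives
$$\sigma_1(M)\ge(\Lambda\kappa^{-2}-o(1))\sqrt L,\qquad\sigma_2(M)\le(3\kappa^6+o(1))\sqrt L.$$
The trial is accepted, and its dominant component is $l$. The draws of $G$ are independent given $\hat V$. With probability at least $1-Ke^{-d}$, the event occurs in some trial for every $l$.

**Refinement.** The noise in copy 9 has spectral norm $\psi\lesssim\sqrt{n+L}=o(w)$ with probability at least $1-1/d$ [17]. If $u_3$ is within $O(\tau)$ of $\pm c_l$, then
$$\|\mathcal T(\cdot,\cdot,u_3)-w_l\langle c_l,u_3\rangle a_lb_l^\top\|\lesssim w(\rho+\tau)+\psi.$$
Thus $u_1$ and $u_2$ start within $O(\tau)$ of $\pm a_l$ and $\pm b_l$.

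Suppose all three current vectors have error at most $\epsilon\le1/2$, up to sign. The $l$th component contributes to $\mathcal T(u_1,u_2,\cdot)$ a multiple of $c_l$ of norm at least $w/2$. The other components and the noise contribute a vector of norm at most
$$\kappa^2w\,\max_{j\ne l}|\langle a_j,u_1\rangle|\Big(\sum_{j\ne l}\langle b_j,u_2\rangle^2\Big)^{1/2}+\psi\le\kappa^2w(\rho+\epsilon)(\rho\sqrt K+\kappa\epsilon)+\psi.$$
The other two updates obey the same bound. Since $\rho\sqrt K=o(1)$, for $\tau$ small enough the errors stay $O(\tau)$ and satisfy
$$\epsilon_{t+1}\le\epsilon_t/2+O(\sqrt K\rho^2+\psi/w).$$
After $\lceil2L\rceil$ steps, the initial error contributes at most $1/d\le\rho^2$. Every refined triple therefore has the stated accuracy.

Third vectors belonging to the same component have inner product $1-o(1)$ in absolute value. Those belonging to different components have inner product $o(1)$. Step 5 keeps exactly one triple per component. ∎

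### C.4 Proof of Theorem 3(a)

By Section C.1, only the case $\delta<d^{-1/4}$ remains. Here $w_F=w_0=d^{3/4}\le w_C$, so Theorem 1 gives columnwise error
$$\epsilon\lesssim\sqrt K\rho^2+d^{-1/4}L^{-4}.$$
In particular $\sqrt K\epsilon^2=o(1)$.

After fixing signs and order, write $\hat B=B+\Delta_B$ and $\hat C=C+\Delta_C$. Schur's inequality states that $\|P*R\|\le\max_iP_{ii}\,\|R\|$ for positive semidefinite $P,R$. It shows that $\Delta_B\odot C$ and $B\odot\Delta_C$ have norm at most $\kappa\epsilon$. Bounding the remaining term by its Frobenius norm, we get
$$\|\hat B\odot\hat C-B\odot C\|\le2\kappa\epsilon+\sqrt K\epsilon^2=o(1).$$

Since $B\odot C$ is nearly orthonormal, the projection in Step 6 retains a fraction $1-o(1)$ of every distance between mean slices. This projection is independent of copies 1 and 2. Lemma 1 applies with $p=K$, because $w\delta\gtrsim L^4K^{1/4}$. The other modes are identical. ∎
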